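# The Kikuchi Free Energy and Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wein, El Alaoui and Moore derived their Kikuchi matrices as first-order approximations to one block of the Hessian of the level-$r$ Kikuchi free energy. These matrices solve order-$p$ tensor PCA at the conjectured computational threshold $\lambda\asymp n^{-p/4}$. This suggests that the Kikuchi free energies locate that threshold, as the sum-of-squares (SOS) hierarchy does. We ask whether their stability really locates it, and find that at higher levels it does not.

At the lowest level $r=p$, the Kikuchi Hessian of pure noise is positive definite up to $n^{-p/4-o(1)}$. At every level $r\ge 2p-1$ it has a negative eigenvalue from the information-theoretic scale $n^{(1-p)/2}$ up to $n^{-1/2}$, whether or not a spike is present. For $r\ge 4p-2$ we determine the exact order of the stability threshold. It is $n^{(1-2p)/4}$, a factor $n^{1/4}$ below the point where detection becomes possible. We also treat all consistent beliefs close to the uninformative ones. Above an explicit constant times $n^{(1-p)/2}$, none of them is a local minimum at level $2p-1$, and at every higher level none is both stable and feasible for SOS.

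## 1 Introduction

There are two standard ways to predict that an inference problem is hard. In statistical physics, one finds beliefs that carry no information about the signal and checks that they are a local minimum of an approximate free energy. When the Hessian acquires a negative eigenvalue, its eigenvector should point toward the signal [SKZ14]. In the sum-of-squares approach, one finds uninformative pseudo-moments and checks that they give every square a nonnegative expectation [BHK+19].

Tensor PCA [RM14] is the best-known problem on which the two predictions disagree. The task is to find $x_*\in\{\pm1\}^n$ from $Y=\lambda x_*^{\otimes p}+G$. It becomes possible at $\lambda\asymp n^{(1-p)/2}$, SOS solves it near $n^{-p/4}$, and approximate message passing needs $n^{-1/2}$. Wein, El Alaoui and Moore [WEM19] proposed to reconcile the predictions using the hierarchy of Kikuchi free energies. In a computation that they describe as heuristic, they write down the level-$r$ *Kikuchi Hessian*, expand it to first order in $\lambda$, and keep one diagonal block. They prove that this block matches SOS, and they identify local minimization of the Kikuchi free energy as the principle behind it.

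The block has since been studied intensively. To our knowledge, the Hessian it came from has not. We ask the question on which the physical interpretation depends:

> Up to what signal strength is the Kikuchi free energy stable at the uninformative beliefs?

The expected answer is $n^{-p/4}$, with a constant that decreases with the level. We show that the *exponent* changes with the level. At level $2p-1$, stability is lost before detection is possible. From level $4p-2$ on, it is lost at exactly the order $n^{(1-2p)/4}$. The negative directions are present on pure noise, and they persist through the whole conjectured hard phase and beyond it.

For $r>p$ the beliefs used in [WEM19] are only approximately consistent, so one might blame the point at which the Hessian is evaluated. Our second group of results covers all consistent beliefs near that point, with corrections that may depend on $Y$ arbitrarily. We show that stability bounds the variance of the local fields from above, while SOS bounds it from below. Just past the information-theoretic scale, the two bounds are incompatible. At level $2p-1$, stationarity can take the place of SOS, and no such local minimum exists at all.

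None of this affects the theorems of [WEM19] about Kikuchi matrices. It shows that the stability of the higher Kikuchi free energies does not explain those theorems.

## 2 Preliminaries and Prior Work

### 2.1 Notation

The integers $p\ge3$ and $r\ge p$ are fixed, $n\to\infty$, and constants may depend on $p$ and $r$. We write $A\ll B$ for $A=o(B)$, with no hidden logarithms. "With high probability" means with probability $1-o(1)$.

An *edge* is a $p$-subset of $[n]$. For a set or multiset $F$ of edges, $V(F)$ is the set of vertices it covers and $\partial F$ is the set of vertices of odd degree. We write $x^A=\prod_{i\in A}x_i$ and $t^F=\prod_{E\in F}t_E$, and abbreviate $\{z\}\cup A$ to $zA$. The uniform average over the hypercube is $\mathbb E_x$.

We use two standard norm bounds. The *Schur test* bounds the norm of a matrix by the geometric mean of its largest absolute row sum and its largest absolute column sum. The *matrix Chernoff bound* [Tro12] says that for fixed $d_1\times d_2$ matrices $A_i$ and independent standard Gaussian or Rademacher $\xi_i$,
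$$\mathbb P\Big(\Big\|\sum_i\xi_iA_i\Big\|\ge u\Big)\le(d_1+d_2)e^{-u^2/2\sigma^2},\qquad \sigma^2=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}.$$

### 2.2 The Spiked Tensor Model

Under $\mathbb P_\lambda$ we observe $Y_E=\lambda x_*^E+G_E$ for each edge $E$, where $x_*$ is uniform in $\{\pm1\}^n$ and the $G_E$ are i.i.d. $\mathcal N(0,1)$. Under $\mathbb P_0$ we observe $Y_E=G_E$. In both cases the free energy is formed with the parameter $\lambda$. Our statements are invariant under sign changes of the coordinates, so in proofs we take $x_*=\mathbf 1$. We measure the signal strength by
$$s:=\lambda^2\binom n{p-1}.$$

The information-theoretic threshold is at $s=\Theta(1)$ [LML+17]. We need only the easy direction. The second moment of the likelihood ratio is $\mathbb E_x\exp(\lambda^2\sum_Ex^E)$, and $\lambda^2\sum_Ex^E\le\frac s{pn}(\sum_ix_i)^2+O(s)$. For $s<p/2$ the second moment is therefore at most $e^{O(s)}(1-2s/p)^{-1/2}$. So strong detection is impossible for fixed $s<p/2$, and the total variation distance between $\mathbb P_0$ and $\mathbb P_\lambda$ tends to zero if $s\to0$.

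### 2.3 The Kikuchi Free Energy and Its Hessian

We describe the belief on a set $S$ by its density $\rho_S$ with respect to the uniform measure. Consistent beliefs are given by moments $m=(m_A)_{0<|A|\le r}$, through $\rho_S=1+\sum_{\varnothing\ne A\subseteq S}m_Ax^A$. The level-$r$ free energy of [WEM19, Section 4.2] is
$$\mathcal K_r(m)=-\lambda\sum_EY_Em_E+\sum_{0<|S|\le r}c_S\,\mathbb E_x[\rho_S\log\rho_S]-n\log2 .$$
The overcounting numbers $c_S=\sum_{U\supseteq S,\,|U|\le r}(-1)^{|U\setminus S|}$ satisfy
$$\sum_{S\supseteq U}c_S=\mathbf 1\{|U|\le r\}\qquad\text{for all }U\neq\varnothing.\tag{1}$$

We identify a direction in moment space with a polynomial $f=\sum_{A\ne\varnothing}f_Ax^A$, and put $f_S=\sum_{A\subseteq S}f_Ax^A$. Coefficients with $|A|>r$ play no role. The Hessian is the bilinear form
$$H[f,f']=\sum_{0<|S|\le r}c_S\,\mathbb E_x\Big[\frac{f_Sf'_S}{\rho_S}\Big],\qquad H[f]:=H[f,f].\tag{2}$$

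The *Kikuchi Hessian* $\mathbf H_r$ of [WEM19, Appendix D] is (2) evaluated at the local Gibbs beliefs
$$\rho_S\propto\prod_{E\subseteq S}(1+t_Ex^E),\qquad t_E=\tanh(\lambda Y_E).\tag{3}$$
For $r=p$ these beliefs are an exact stationary point. For every $r$, their moments to first order in $\lambda$ are $m_E=\lambda Y_E$ on edges and zero elsewhere.

### 2.4 Kikuchi Matrices and Sum-of-Squares

The logarithmic loss in [WEM19] was removed at low levels in [BCSvH24], at higher levels in [KX25], and for $k$-XOR in [SH26]. The limiting spectral distribution of a Kikuchi matrix was found in [BKN+26]. It departs from the semicircle because steps along disjoint edges commute, and the same commuting pairs cause our first instability. All of these works concern the first-order block. SOS lower bounds near $n^{-p/4}$ appear in [HSS15, HKP+17].

### 2.5 Kikuchi Approximations on Dense Graphs

The closest earlier work concerns small, fully connected pairwise models. Using all triples as regions was observed to give poor results on such models [KW02]. Yedidia, Freeman and Weiss [YFW05] traced this to the fact that the approximate entropy is not maximized by uniform beliefs. That is a global defect, and Section 7 extends it to every level. It does not bear on local stability, since at $\lambda=0$ the Hessian is the identity for every $r$.

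## 3 Main Results

**The Kikuchi Hessian.** We begin with the lowest level, which behaves as expected. The proof is in Appendix A.

**Proposition 3.1.** *Fix $\varepsilon>0$. If $\lambda\le n^{-p/4-\varepsilon}$, then $\mathbf H_p$ is positive definite with high probability under $\mathbb P_0$.*

Higher levels lose stability much sooner.

**Theorem 3.2.** *Let $r\ge2p-1$ and fix $\varepsilon>0$. Suppose that*
$$\binom{r-2p+3}2s^2\ge1+\varepsilon\qquad\text{and}\qquad\lambda\ll n^{-1/2}.$$
*Then, under both $\mathbb P_0$ and $\mathbb P_\lambda$, the matrix $\mathbf H_r$ has a negative eigenvalue with high probability.*

At level $2p-1$ the condition is $s>1$. This includes the interval $1<s<p/2$, where strong detection is impossible. For all but finitely many levels we find the exact order of the threshold.

**Theorem 3.3.** *The following hold with high probability under both $\mathbb P_0$ and $\mathbb P_\lambda$.*

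*(a) If $r\ge p$ and $\lambda\ll n^{(1-2p)/4}$, then $\mathbf H_r$ is positive definite.*

*(b) If $r\ge4p-2$ and $n^{(1-2p)/4}\ll\lambda\ll n^{-1/2}$, then $\mathbf H_r$ has a negative eigenvalue.*

**Consistent beliefs.** We turn to the true Hessian $\nabla^2\mathcal K_r(m)$. Let $D_i(m)$ be the matrix indexed by $i$-sets whose $(A,B)$ entry is $m_{A\cup B}$ if $A\cap B=\varnothing$, and zero otherwise. Fix $\delta\in(0,1/10]$.

**Definition 3.4.** The moments $m$ are *uninformative* if

- (U1) $|m_A|\le\lambda n^{\delta}$ for every $A$;
- (U2) $|m_E-\lambda Y_E|\le\lambda n^{-2\delta}$ for every edge $E$, and $|m_A|\le\lambda n^{-2\delta}$ whenever $|A|>p$;
- (U3) $\|D_1\|\le n^{-3\delta}$, and $\|D_i\|\le sn^{-\delta}$ for $2\le i\le p-2$.

In the range of $\lambda$ considered below, this is a neighborhood of the first-order moments from Section 2.3. We leave slack in (U1) because second-order perturbation theory produces pair moments of size about $\lambda\sqrt s$. The definition thus leaves room for those corrections when $s$ is constant, which is where the transitions below occur.

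**Theorem 3.5.** *Let $r=2p-1$, $s\ge1+\varepsilon$ and $\lambda\le n^{-1/2-4\delta}$. With high probability under both $\mathbb P_0$ and $\mathbb P_\lambda$, no uninformative $m$ is a local minimum of $\mathcal K_r$.*

Let $\tilde{\mathbb E}_m$ be the linear functional with $\tilde{\mathbb E}_m[1]=1$ and $\tilde{\mathbb E}_m[x^A]=m_A$.

**Theorem 3.6.** *Let $r\ge2p-2$, $s\ge2+\varepsilon$ and $\lambda\le n^{-1/2-4\delta}$. With high probability under both $\mathbb P_0$ and $\mathbb P_\lambda$, every uninformative $m$ with $\nabla^2\mathcal K_r(m)\succeq0$ satisfies $\tilde{\mathbb E}_m[g^2]<0$ for some polynomial $g$ of degree $p-1$.*

So a stable uninformative point cannot come from a probability distribution, or even from an SOS pseudo-distribution of degree $2p-2$.

**Remark 3.7.** We do not construct stationary points for $r>p$. We also do not exclude local minima outside Definition 3.4 or, for $r\ge2p$, local minima that violate SOS.

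## 4 Motivating the Test Vectors

This section is informal and is not used in the proofs.

### 4.1 Intuition: A Truncated Square

Let $q_S=\mathbb E_x[f_S^2/\rho_S]$, and let $q(\theta)$ be the mean of $q_S$ when $S$ contains each vertex independently with probability $\theta$. By Möbius inversion, as in [An88], $H[f]$ is the sum of the coefficients of the polynomial $q(\theta)$ up to degree $r$. This polynomial is nonnegative on $[0,1]$, but its truncations need not be.

Let $f$ be $x_1$ times the posterior density. Then $q_S$ measures how well the spins in $S$ predict $x_1$. Either $S$ contains the vertex $1$, or it gets a little information from each edge through $1$ whose other vertices it contains. So $q(\theta)\approx\theta+s\theta^{p-1}(1-\theta)$.

With $x_1x_2$ in place of $x_1$, this polynomial is squared, and it contains the term
$$s^2\theta^{2p-2}(1-2\theta+\theta^2).$$
Level $2p-1$ keeps $1-2\theta$ and drops $\theta^2$. The result is $H[f]\approx1-s^2$, whereas the untruncated value is $1$.

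With the beliefs (3), any two edges meeting in one vertex also produce a factor $1-\theta$. Such pairs have total weight of order $ns^2$. Squaring this contribution gives the threshold $ns^2\asymp1$ of Theorem 3.3.

### 4.2 Comparison with Sum-of-Squares

The Hessian of the exact free energy is an inverse covariance matrix. Write the moment matrix of the degree-$(p-1)$ monomials as $I+K$. Near its top level, the Kikuchi approximation replaces $(I+K)^{-1}$ by $I-K$, so stability asks for $K\preceq I$. SOS asks that $I+K$ be large enough to account for the correlation between a spin and its local field, which forces eigenvalues of size $s$. The two requirements conflict once $s>2$.

## 5 Analysis of the Kikuchi Hessian

### 5.1 Expanding the Hessian

Our test vectors have the form $f=\sum_{F_1}t^{F_1}x^{T\triangle\partial F_1}$ and $f'=\sum_{F_2}t^{F_2}x^{T'\triangle\partial F_2}$, where $F_1,F_2$ range over given families of edge sets. The normalizing constant in (3) is $\sum_{F_0}t^{F_0}$, summed over sets $F_0$ of edges in $S$ with $\partial F_0=\varnothing$. Expand each $(1+t_Ex^E)^{-1}$ as a geometric series and apply (1). This gives
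$$H[f,f']=\sum_{F_0,F_1,F_2,Q}(-1)^{|Q|}\,t^{F_0}t^{F_1}t^{F_2}t^Q.\tag{4}$$
Here $Q$ is a multiset of edges, and the sum is restricted by $\partial F_0=\varnothing$, by $\partial F_1\triangle\partial F_2\triangle\partial Q=T\triangle T'$, and by
$$|U|\le r,\qquad U:=(T\triangle\partial F_1)\cup(T'\triangle\partial F_2)\cup V(F_0)\cup V(Q).\tag{5}$$

The *support* of a monomial in $t$ is the set $\mathcal E$ of edges occurring in it.

In our applications there are $n^{O(1)}$ choices of $(F_1,F_2,U)$, and $\max_E|t_E|\le n^{-1/3}$ with high probability. The terms of degree above a large constant therefore contribute at most $n^{-2r}$ in total. We discard them when convenient.

### 5.2 Proof of Instability

We prove Theorems 3.2 and 3.3(b) together, with $k=2$ and $k=4$ respectively. Put
$$\Lambda=\lambda^2n^p,\qquad\Gamma=\lambda^{2k}n^{kp-2}=\Lambda^k/n^2.$$
The hypotheses give $\Lambda\to\infty$. They also give $\Gamma=\Omega(1)$ if $k=2$, and $\Gamma\to\infty$ if $k=4$.

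Fix a set $T$ of size $r-kp+3$. Its size is at least $2$ if $k=2$, and at least $1$ if $k=4$. Call the vertices outside $T$ *outer*. The *defect* of an edge set $F$ is
$$\operatorname{df}(F)=p|F|-|V(F)\setminus T|=\sum_{i\in T}\deg_F(i)+\sum_{i\in V(F)\setminus T}(\deg_F(i)-1).$$
Its set of *junctions* is $J(F)=(T\cup V(F))\setminus(T\triangle\partial F)$. These are exactly the vertices that contribute an odd amount to the defect.

Call $F$ *admissible* if $|F|\le k$, $\operatorname{df}(F)\le2$, and no two of its edges share two vertices. Subsets of admissible sets are admissible. Since $p\ge3$, every edge of an admissible set has an outer vertex lying in no other edge. The test vector is
$$f=\sum_{F\text{ admissible}}t^Fx^{T\triangle\partial F}.$$
By the previous observation, it has no constant term.

**Lemma 5.1.** *The monomials of $H[f]$ with admissible support sum to $1-\sum_{\mathcal E\in\mathcal C}(t^{\mathcal E})^2$ for a deterministic family $\mathcal C$. This family contains the following sets.*

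- *For $k=2$: any two disjoint edges, each meeting $T$ in one vertex.*
- *For $k=4$: any two vertex-disjoint pairs of edges avoiding $T$, where the edges of each pair share one vertex.*

*Proof.* Fix an admissible $\mathcal E$ and set $t_E=0$ for $E\notin\mathcal E$. No nonempty $F\subseteq\mathcal E$ has $\partial F=\varnothing$, so the normalizing constants in (3) equal $1$. Moreover $f=x^T\prod_{E\in\mathcal E}(1+t_Ex^E)$. Hence
$$f_S=\rho_S\sum_Ft^Fx^{T\triangle\partial F},\qquad\mathbb E_x[f_S^2/\rho_S]=\sum_F(t^F)^2.$$
Both sums run over those $F\subseteq\mathcal E$ that have no edge inside $S$ and satisfy $T\triangle\partial F\subseteq S$.

The only monomial with support $\mathcal E$ is therefore $(t^{\mathcal E})^2$. By inclusion-exclusion and (1), its coefficient is
$$w(\mathcal E)=\sum_{F\subseteq\mathcal E}(-1)^{|F|}\,\mathbf 1\big\{|(T\triangle\partial\mathcal E)\cup V(F)|\le r\big\}.$$
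We have $w(\varnothing)=1$. If $0<|\mathcal E|<k$, then $|T\cup V(\mathcal E)|\le r+3-p\le r$. Every indicator is then $1$, so $w(\mathcal E)=0$.

Let $|\mathcal E|=k$. Then $|T\triangle\partial\mathcal E|=r+3-\operatorname{df}(\mathcal E)-|J(\mathcal E)|$. All indicators vanish unless the defect is $2$ and there are two junctions $y,z$. In that case the indicator fails exactly when $V(F)$ contains both junctions, and so
$$w(\mathcal E)=\mathbf 1\{\text{all edges contain }y\}+\mathbf 1\{\text{all edges contain }z\}-\mathbf 1\{\text{all edges meet }\{y,z\}\}.$$
Admissibility prevents the first two indicators from both being $1$. Thus $w(\mathcal E)\in\{0,-1\}$, and the value is $-1$ for the listed sets. ∎

**Lemma 5.2.** *With high probability, the remaining monomials of $H[f]$ sum to $o(\Gamma)$.*

*Proof.* Group the monomials of bounded degree by isomorphism type, with $T$ fixed pointwise. There are $O(1)$ types, and each has a bounded coefficient. Fix a type with non-admissible support $\mathcal E$, and a tuple $(F_0,F_1,F_2,Q)$ in (4) that produces it.

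Call an edge *even* or *odd* according to its exponent. Let there be $e$ even edges, $a$ odd edges and $v$ outer vertices. Every vertex lies in an even number of odd edges, so either $a=0$ or $a\ge3$.

Write each power $t_E^i$ as its mean plus a centered variable. Both parts have $L^2$ norm $O(\lambda^i)$, and for odd $i$ the mean is $O(\lambda^{i+1})$. Expand the product and fix one term. Call an odd edge *biased* if it was replaced by its mean. Let $b$ be the number of biased edges, and let $d$ be $b$ plus the degree of the monomial. Then $d\ge2e+a+b$.

Give an outer vertex weight $1/2$ if it lies in an unbiased odd edge, and weight $1$ otherwise. Let $\eta$ be the total weight. Two placements of the type in $[n]$ are orthogonal unless they have the same centered edges. The sum over all placements therefore has $L^2$ norm $O(\lambda^dn^\eta)$. We show that this is $o(\Gamma)$.

*Two bounds on $\eta$.* Charge each outer vertex that lies in odd edges equally to those edges, and charge any other outer vertex to an even edge containing it. An even edge receives at most $p$, a biased edge at most $p/2$, and an unbiased odd edge at most $p/4$. Hence
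$$\eta\le\frac{pd}2-\frac{p(a+b)}4.\tag{6}$$

Next let $J_i=J(F_i)\setminus U$, so that $|J_i|\le2$. Since $T\cup V(\mathcal E)\subseteq U\cup J_1\cup J_2$, condition (5) gives
$$v\le kp-3+|J_1\cup J_2|\le kp+1.$$
A vertex of $J_1\setminus J_2$ lies outside $U\cup T\cup V(F_2)$. It is therefore outer and lies in exactly two edges, both from $F_1$ and both with exponent one. The same holds with the indices exchanged. Let $g$ count the vertices of $J_1\triangle J_2$ whose two edges are both biased. The other vertices of $J_1\triangle J_2$ have weight $1/2$, so
$$\eta\le kp-3+\frac{|J_1|+|J_2|+g}2\le kp-1+\frac g2.\tag{7}$$

We claim that
$$g\ge1\quad\Longrightarrow\quad a+b\ge2g+4.\tag{8}$$
Consider the edges through these $g$ vertices, all of which are biased. If there are at least $g+2$ of them, the claim follows from $a\ge b$. Otherwise they form a path of $g+1$ edges in a single $F_i$, because $F_1$ and $F_2$ are admissible and none of these edges belongs to both. This path has $(g+1)p-2g>p$ vertices of odd degree. So there are at least two more odd edges, which proves (8).

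*Case $d\le2k$.* If $a\ge3$, then (6) gives $\lambda^dn^\eta\le\Lambda^kn^{-9/4}=o(\Gamma)$.

If $a=0$, then $|\mathcal E|\le k$ and $\lambda^dn^\eta\le\Lambda^{|\mathcal E|}n^{-\operatorname{df}(\mathcal E)}$. Since $\mathcal E$ is not admissible, its defect is at least $2$. The bound is thus $o(\Gamma)$ unless $|\mathcal E|=k$ and the defect equals $2$. In that situation two edges share two outer vertices, and there are no other intersections among the edges or with $T$. Each $F_i$ then consists of disjoint edges, so $U=T\cup V(\mathcal E)$ has size $r+1$. This contradicts (5).

*Case $d=2k+\xi$ with $\xi\ge1$.* Since $\lambda\sqrt n\to0$, it suffices to prove $\eta\le kp-2+\xi/2$. If $\xi\ge g+2$, this follows from (7). If $a+b\ge2\xi+2$, then (6) gives $\eta\le kp-p/2$, which also suffices.

Otherwise $a+b\le2\xi+1\le2g+3$. By (8) we have $g=0$, and hence $\xi=1$. Since $d$ is odd, $a\neq0$. Thus $a=3$, $b=0$ and $e\le k-1$. Three odd edges can cover every vertex an even number of times only if $p$ is even, so $p\ge4$. If the odd edges cover $v'$ outer vertices, then
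$$\eta\le p(k-1)+v'/2\qquad\text{and}\qquad\eta\le kp+1-v'/2.$$
Averaging gives $\eta\le kp-(p-1)/2\le kp-3/2$, as needed. ∎

*Proof of Theorems 3.2 and 3.3(b).* We have $\mathbb Et_E^2=(1+o(1))\lambda^2$ and $\mathbb Et_E^4=O(\lambda^4)$. Each set listed in Lemma 5.1 shares an edge with only an $o(1)$ fraction of the others. By Chebyshev's inequality, the sum of $(t^{\mathcal E})^2$ over the listed sets is $1+o(1)$ times its mean with high probability.

For $k=2$ the mean is $(1+o(1))\binom{|T|}2s^2$, which is of order $\Gamma$. The two lemmas give
$$H[f]\le1-(1-o(1))\binom{r-2p+3}2s^2<0.$$
For $k=4$ there are $\Theta(n^{4p-2})$ listed sets, so $H[f]\le1-\Omega(\Gamma)<0$. ∎

### 5.3 Proof of Stability

Here we prove Theorem 3.3(a). The hypothesis says that $ns^2\to0$. By Section 2.2 we may work under $\mathbb P_0$.

We use a triangular change of basis, in the spirit of the approximate factorizations in [BHK+19]. For $0<|T|\le r$ let
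$$f^T=\sum_Ft^Fx^{T\cup V(F)},$$
where $F$ ranges over sets of pairwise disjoint edges avoiding $T$. This polynomial is $x^T$ plus terms of higher degree. It therefore suffices to show that the matrix $B_{T,T'}=H[f^T,f^{T'}]$ satisfies $\|B-I\|=o(1)$. The constant monomial in (4) gives $I$, and we bound the other monomials.

*Cancellation.* Now $U=T\cup T'\cup V(\mathcal E)$ depends only on the support. When $|U|\le r$, a monomial has the same coefficient as in $\mathbb E_x[f^Tf^{T'}/\rho_U]$, computed with $t_E=0$ for $E\notin\mathcal E$. This expression factors over the connected components of $\mathcal E$.

Suppose a component is a single edge $E$. If $E$ avoids $T\cup T'$, its factor is $\mathbb E_x[1+t_Ex^E]=1$. If $E$ lies inside $T\setminus T'$ or inside $T'\setminus T$, its factor is $\mathbb E_x[x^E]=0$. Neither factor involves $t_E$, so no monomial with such a component survives.

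*Norm bounds.* Group the surviving terms of bounded degree by the isomorphism type of $T$, $T'$ and the monomial. For each type we use the random coloring device of [AMP16]. Give the vertices of the type distinct colors, color $[n]$ at random with $r$ colors, and keep only the placements that respect the colors. The matrix of the type is a bounded multiple of the average of these colored matrices.

For a fixed coloring, the colored matrix is a tensor product of independent matrices, one for each component. Recall that the vertices of odd degree are exactly those in $T\triangle T'$. There are four kinds of component.

1. *An uncovered vertex.* It lies in $T\cap T'$ and gives an identity matrix.

2. *A single edge with even exponent.* It avoids $T\triangle T'$ and meets $T\cap T'$. It gives a diagonal matrix of norm at most $n^{p-1}\max_Et_E^2$, whose mean is $O(s\log n)$.

3. *A single edge with odd exponent.* It lies in $T\triangle T'$ and meets both $T$ and $T'$. It gives a matrix with independent symmetric entries and at most $n^{p-1}$ rows and columns. By the matrix Chernoff bound applied to the signs, its expected norm is $O(\sqrt s\log n)$.

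4. *A connected set of $e\ge2$ edges.* It has $v\le e(p-1)+1$ vertices. Let $e_0$ of its edges have even exponent, and let $v_0$ vertices lie only in such edges. Odd powers of $t_E$ have mean zero, so the expected squared Frobenius norm is $O(\lambda^{2e}n^v\cdot\lambda^{2e_0}n^{v_0})$. The first factor is $O(ns^e)$. If $e_0=e$, so is the second. Otherwise connectivity gives $v_0\le e_0(p-1)$, and the second factor is $O(1)$.

Since $ns^2\to0$, each component of the last three kinds has expected norm $o(1)$. Every nonconstant monomial has such a component, and there are $O(1)$ types. This completes the proof. ∎

## 6 Analysis of Consistent Beliefs

### 6.1 Setup

Throughout this section, $r\ge2p-2$, $s\ge1$ and $\lambda\le n^{-1/2-4\delta}$. Put $j=p-1$, $\ell=r-j$ and $\mu=\lambda n^\delta$. Note that
$$\mu^2n^j=O(sn^{2\delta}),\qquad\mu\sqrt n\le n^{-3\delta}.\tag{9}$$

Fix a set $W$ of size $r-2j$. For $z\notin W$ define the *local field*
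$$h_z=\sum_AY_{zA}\,x^A,$$
where $A$ ranges over the $j$-sets avoiding $W$ and $z$. Let $v^z$ be the coefficient vector of $x^Wh_z$, which is supported on $\ell$-sets. Let $V$ be the matrix with columns $v^z$, and put $X=VV^\top$ and $Z=\|V\|_F^2$.

The following facts hold with high probability. They do not involve $m$, so all estimates below are uniform over uninformative $m$.

- (F1) $\max_E|Y_E|\le\log n$ and $Z=(1+o(1))\,n\binom nj$.
- (F2) Every off-diagonal entry of $X$ is at most $\sqrt n\log n$ in absolute value. This follows from Bernstein's inequality for the sum $\sum_zY_{zA}Y_{zA'}$, whose mean is at most $\lambda^2n$.
- (F3) Extend $Y$ by zero to repeated indices. Every flattening with at least one index on each side has norm at most $n^{j/2+o(1)}$. The matrix Chernoff bound handles the noise, and the signal has Frobenius norm at most $\lambda n^{p/2}\le n^{j/2}$.

### 6.2 The Hessian Bounds the Local Fields

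For an array $\alpha=(\alpha_E)$, let $N(\alpha)$ be the matrix with rows indexed by $(r-1)$-sets $U$, columns indexed by $\ell$-sets $T$, and entries $\alpha_{T\triangle U}\mathbf 1\{|T\setminus U|=1\}$.

**Lemma 6.1.** *With high probability, the following hold.*

*(a) For every $\alpha$, $\ \|N(\alpha)V\|_F^2\le n^{j+o(1)}\|\alpha\|_\infty^2Z$.*

*(b) For $N=N(Y)$, $\ \|NV\|_F^2=\sum_TX_{T,T}(N^\top N)_{T,T}+o(n^jZ)$.*

*Proof.* (a) Each $U$ has $O(1)$ splittings into a $j$-set $B$ and an $(\ell-1)$-set $P$. By Cauchy–Schwarz,
$$\|N(\alpha)V\|_F^2\le O(1)\sum_{B,P,z}\Big(\sum_{y\notin B\cup P}\alpha_{yB}\,v^z_{yP}\Big)^2.$$
The $O(1)$ values $y\in W$ contribute $O(n^j\|\alpha\|_\infty^2Z)$. The sum over $y\notin W$ is a product of $\alpha$ with a submatrix of a flattening of $Y$. By (F3) it contributes at most $n^p\|\alpha\|_\infty^2\,n^{j+o(1)}$. Since $Z\asymp n^p$, this proves (a).

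(b) The off-diagonal part is a sum of $O(n^{2j+2})$ products
$$Y_{zA}\,Y_{zA'}\,Y_{T\triangle U}\,Y_{T'\triangle U},\qquad T=W\cup A,\quad T'=W\cup A',\quad A\ne A'.$$
We must show that it is $o(n^{2j+1})$.

The four edges have empty symmetric difference. Also $zA\ne T\triangle U$, because these edges meet $T$ in $j\ge2$ vertices and one vertex respectively. So the four edges are distinct unless $zA'=T\triangle U$ and $zA=T'\triangle U$. That exception forces $|A\cap A'|=1$ and accounts for only $O(n^{2j})$ products.

In the other products, expand each $Y_E$ into its mean and $G_E$. The terms with at least two means have expected absolute sum $O(\lambda^2n^{2j+2})$. In a term with at least three Gaussian factors, those edges determine the indices up to $O(1)$ choices. The sum of these terms has $L^2$ norm $O(n^{j+1})$. ∎

The next proposition is the main step.

**Proposition 6.2.** *With high probability, for every uninformative $m$ there are vectors $f^z$ such that $H=\nabla^2\mathcal K_r(m)$ satisfies*
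$$\sum_{z\notin W}H[f^z]=2Z-\sum_{z\notin W}\tilde{\mathbb E}_m[h_z^2]+o(sZ).$$

*Proof.* Expand $1/\rho_S$ in powers of $\rho_S-1$ and use (1). This gives
$$H_{T,T'}=\sum_{k\ge0}(-1)^k\sum m_{C_1}\cdots m_{C_k}.$$
The inner sum is over nonempty sets $C_i$ with $C_1\triangle\cdots\triangle C_k=T\triangle T'$ and $|T\cup T'\cup C_1\cup\dots\cup C_k|\le r$.

Write $H=I-K+R$, where $-K$ is the term $k=1$ and $R$ collects the terms $k\ge2$. To count the terms in row $T$, first choose an $r$-set containing all the sets involved. By (U1), the absolute sum of that row of $R$ is $O(\mu^2n^{r-|T|})$. The terms with $k\ge3$ contribute $O(\mu^3n^{r-|T|})$ to it.

Let $N=N(m)$. Let $N'$ be the matrix from $\ell$-sets $T$ to $r$-sets $U$ with entries $m_{U\setminus T}\mathbf 1\{T\subset U\}$. We take
$$f^z=v^z+Nv^z+N'v^z.$$
The three parts are supported on sets of the distinct sizes $\ell$, $r-1$ and $r$. Lemma 6.1(a) and the Schur test give $\|NV\|_F^2+\|N'V\|_F^2\le\mu^2n^{j+o(1)}Z$.

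We estimate the blocks of $H$, again by the Schur test.

- The block from size $\ell$ to sizes $r-1$ and $r$ consists of $-N$ and $-N'$, plus an error of norm $O(\mu n^{(j-1)/2}+\mu^2n^{(j+1)/2})$. The first error term comes from pairs $T\subset U$ with $|U|=r-1$, and the second from $R$.
- The block on sizes $r-1$ and $r$ is $I$ plus an error of norm $O(\|D_1\|+\mu\sqrt n)$. Here we also use that $K$ on $(r-1)$-sets is a compression of a sum of $r-1$ copies of $D_1$, one acting on each factor of $(\mathbb R^n)^{\otimes(r-1)}$.

By (9) and (U3), these errors contribute at most $sn^{-\delta+o(1)}Z$. Hence
$$\sum_zH[f^z]=Z-\langle X,K\rangle+\langle X,\,R-N^\top N-N'^\top N'\rangle+o(sZ).\tag{10}$$
Any two sets $W\cup A$ and $W\cup A'$ have a union of size at most $r$. So $Z+\langle X,K\rangle=\sum_z\tilde{\mathbb E}_m[h_z^2]$. It remains to show that the last inner product in (10) is $o(sZ)$.

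On the diagonal, $R_{T,T}=\sum_{|C\setminus T|\le j}m_C^2+O(\mu^3n^j)$. The sets $C$ with $|C\setminus T|=j$ and $|C\cap T|\le1$ cancel exactly against $N^\top N+N'^\top N'$. Those with $|C\setminus T|=j$ and $|C\cap T|\ge2$ have more than $p$ elements, so by (U2) they contribute $O(sn^{-4\delta})$. The rest contribute $O(\mu^2n^{j-1})$. Every diagonal entry is thus $o(s)$.

Off the diagonal, $R$ and $N'^\top N'$ have absolute row sums $O(\mu^2n^j)$. By (F2) they contribute $O(\mu^2n^{j-1/2}\log n)\,Z=o(sZ)$. In $N^\top N$ we may replace $m$ by $\lambda Y$ at a cost of $sn^{-2\delta+o(1)}Z$, by (U2), (F1) and Lemma 6.1(a). Lemma 6.1(b) then shows that its off-diagonal part contributes $o(sZ)$. ∎

### 6.3 Proof of Theorem 3.6

If $\nabla^2\mathcal K_r(m)\succeq0$, then Proposition 6.2 gives $\sum_z\tilde{\mathbb E}_m[h_z^2]\le(2+o(s))Z$. By (U2) and (F1), $\sum_z\tilde{\mathbb E}_m[x_zh_z]=(1+o(1))\lambda Z$. Take $\gamma=\lambda\binom nj$, so that $\gamma\lambda=s$ and $\gamma^2n=(1+o(1))sZ$. Then
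$$\sum_z\tilde{\mathbb E}_m\big[(h_z-\gamma x_z)^2\big]\le(2-s+o(s))\,Z<0.$$
So one of the polynomials $h_z-\gamma x_z$ is the required $g$. ∎

### 6.4 Proof of Theorem 3.5

Let $r=2j+1$, and suppose that $m$ is an uninformative local minimum. Its beliefs are strictly positive, so it is stationary and its Hessian is positive semidefinite. We will show that stationarity implies
$$\sum_z\tilde{\mathbb E}_m[h_z^2]=(1+s+o(s))\,Z.\tag{11}$$
Proposition 6.2 then gives $\sum_zH[f^z]=(1-s+o(s))Z<0$, a contradiction.

Expand $h_z^2$ as a sum over pairs $(A,A')$. The pairs with $A=A'$ give $Z$. For $1\le i<j$, the pairs with $|A\setminus A'|=i$ and a given intersection give a quadratic form in $D_i$. By (U3), their total is at most $\binom ji\|D_i\|Z=o(sZ)$ in absolute value. The disjoint pairs give $\sum_C\Phi_Cm_C$, where $C$ ranges over the $2j$-sets avoiding $W$ and
$$\Phi_C=\sum_{z\notin C\cup W}\ \sum_{A\subset C,\ |A|=j}Y_{zA}\,Y_{z(C\setminus A)}.$$

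Sets of size $2j$ or $r$ do not appear in the energy. Expand $\log\rho_S$ in the stationarity equations and use (1). At an $r$-set, the equation says that the moment is $O(\mu^2)$. Using this, the equation at $C$ reads
$$m_C=\frac12\sum_{y\notin C}\ \sum_{\varnothing\ne A\subsetneq C}m_{yA}\,m_{y(C\setminus A)}+O(\mu^2+\mu^3n).\tag{12}$$
The terms with $y\in W$ can be absorbed into the error. By (F2) and (9), the error contributes $o(sZ)$ to $\sum_C\Phi_Cm_C$.

We claim that every flattening of $\Phi$ with at least one index on each side has norm at most $n^{j+o(1)}$. Before entries with repeated indices are deleted, it is a sum of $O(1)$ flattenings of $\sum_zY_{z\,\cdot}\otimes Y_{z\,\cdot}$. In each of these, one factor carries a row index and the other carries a column index. Regard $z$ as an input of the former and an output of the latter. The matrix is then a product of two flattenings of $Y$, each tensored with an identity, and (F3) applies. Deleting the entries where two given indices agree either removes rows or columns, or subtracts a block-diagonal part. Each deletion at most doubles the norm, which proves the claim.

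Now replace $m_E$ by $\lambda Y_E$ in (12), and replace all other moments by zero. By (U1) and (U2), each discarded product has one factor bounded by $\lambda n^\delta$ and one bounded by $\lambda n^{-2\delta}$. For fixed $y$ and $|A|$, the claim bounds the resulting change in $\sum_C\Phi_Cm_C$ by $n^{j+o(1)}\cdot\lambda^2n^{j-\delta}$. The sum over $y$ is $o(sZ)$. Therefore
$$\sum_C\Phi_Cm_C=\frac{\lambda^2}2\sum_C\Phi_C^2+o(sZ).$$

Finally, $\mathbb E\Phi_C^2=(2+o(1))\binom{2j}jn$ and $\mathbb E\Phi_C^4=O(n^2)$. Since $2j>p$, the variables $\Phi_C$ and $\Phi_{C'}$ are independent when $C$ and $C'$ are disjoint. Chebyshev's inequality gives $\sum_C\Phi_C^2=(2+o(1))\,n\binom nj^2$ with high probability. Hence $\sum_C\Phi_Cm_C=(1+o(1))sZ$, which proves (11). ∎

## 7 Extension: The Global Minimum

One could also try to minimize $\mathcal K_r$ globally. The example of [YFW05] for triples extends to every level, and shows that the minimum value is far from the free energy.

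**Proposition 7.1.** *Let $r\ge p$ and $\lambda=o(1)$. With high probability, $\min\mathcal K_r=-\Theta(n^r)$, while the true free energy is $o(n^p)$ in absolute value.*

*Proof.* Every energy is at most $\lambda\sum_E|Y_E|=o(n^p)$ in absolute value, and every true entropy is $O(n)$.

Let $\mathcal S_S$ be the entropy of the belief on $S$, in bits. The Kikuchi entropy is $\sum_{|U|\le r}I_U$, where $I_U=\sum_{S\subseteq U}(-1)^{|U\setminus S|}\mathcal S_S$. Each $I_U$ is bounded, so the sum is $O(n^r)$. It now suffices to find a distribution for which $I_U$ averages to a positive constant over $r$-sets.

For odd $r$, let all spins equal one uniform sign. Then $I_U=1$.

For even $r\ge4$, take independent uniform signs $\sigma,\tau$, and assign each spin at random to equal $\sigma$, $\tau$ or $\sigma\tau$. The average of $\mathcal S_S$ over assignments is $2-3^{1-|S|}+\mathbf 1\{S=\varnothing\}$. The average of $I_U$ is then $1-3(2/3)^r>0$, so some assignment works. ∎

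## 8 Conclusion

The Kikuchi matrices and the Kikuchi free energies have different thresholds. Raising the level of the matrix improves the constant in front of $n^{-p/4}$. Raising the level of the free energy creates negative directions that are unrelated to the spike and that appear before detection is possible. The first-order block of [WEM19] omits the couplings between sets of different sizes, and our test vectors are built from those couplings.

We have not determined the stability threshold of $\mathbf H_r$ for $p<r<4p-2$, or whether Theorem 3.5 holds at every higher level. It would also be valuable to find a hierarchy of entropy approximations whose stability is compatible with SOS throughout the hard phase. Theorem 3.6 shows that the Kikuchi entropies do not have this property near the uninformative beliefs.

## Appendix A: The Case $r=p$

Here we prove Proposition 3.1. We write $\tilde O$ to hide powers of $\log n$. The entries of $\mathbf H_p$ are computed exactly in [WEM19, Appendix D]. The diagonal entry at $T$ is $1+\sum_{E\supseteq T}\sinh^2(\lambda Y_E)$. If $T$ and $T'$ partition an edge $E$, the $(T,T')$ entry is $-\sinh(\lambda Y_E)\cosh(\lambda Y_E)$. All other entries vanish.

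So $\mathbf H_p$ splits into blocks that couple the sizes $a$ and $p-a$, together with a positive diagonal block on the $p$-sets. Let $-N$ denote the coupling matrix of a block. Under $\mathbb P_0$ the signs of the $Y_E$ are independent and uniform. For $a=p/2$, the matrix Chernoff bound gives $\|N\|=\tilde O(\lambda n^{p/4})=o(1)$, so the block is positive definite.

For $a<p/2$, the diagonal on the $(p-a)$-sets is at least $1$. It therefore suffices to show that $\Delta-NN^\top\succ0$, where $\Delta$ is the diagonal on the $a$-sets. The diagonal entries of this difference are
$$1-\sum_{E\supseteq T}\sinh^4(\lambda Y_E)=1-\tilde O(\lambda^4n^{p-1})=1-o(1).$$

Split the off-diagonal part according to $|T\cap T'|$, and color the vertices as in Section 5.3. Each colored matrix is block diagonal, with blocks $N_1N_2^\top$ indexed by $T\cap T'$. Here $N_1$ and $N_2$ are independent, have independent symmetric entries, and have at most $n^a$ rows and $n^{p-a}$ columns. The matrix Chernoff bound gives $\|N_1\|=\tilde O(\lambda n^{(p-a)/2})$. Applying it again to the signs of $N_2$, conditionally on $N_1$, gives
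$$\|N_1N_2^\top\|=\tilde O\big(\lambda n^{a/2}\|N_1\|\big)=\tilde O(\lambda^2n^{p/2}).$$
These bounds fail with probability $n^{-\omega(1)}$, so the maximum over blocks obeys the same bound in expectation. Averaging over colorings, the off-diagonal part has expected norm $\tilde O(n^{-2\varepsilon})$. Hence $\mathbf H_p\succ0$ with high probability. ∎
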